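# The Long-Run Futility of Being Selfish – Two Thresholds and an Iterated-Logarithm Law for Repeated Re-routing on Random Regular Networks at Low Vehicle Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drivers who react to the same traffic report tend to choose the same road. We determine the long-run consequences in the re-routing model of Po, Yeung and Saad, for quadratic social cost and low vehicle density. A total of $M=\lfloor N^\beta\rfloor$ users, with $0<\beta<1/6$, travel to one destination on a random $k$-regular graph with $N$ nodes. In each round, every user adopts a cheapest route with probability $f$, bounded away from 1. The system starts from shortest paths, or from a social optimum in which $O(\log M)$ suitably chosen users have been diverted.

We prove that there are two widely separated thresholds. If $fM\le c/\log M$, a nearly optimal Nash equilibrium is reached after polynomially many revisions. If $fM\ge\log^5M$, none is reached for $\exp((fM)^c)$ rounds. Nevertheless, after a transient and for superpolynomially many rounds, the cost is asymptotically optimal exactly when $f\log\log M\to0$. For fixed $f$, the re-routing users form a herd that cycles through the approaches to the destination like an odometer. Except for a set of $M$ of logarithmic density zero, the cost then exceeds the optimum by the factor $(1+o(1))\frac{k(k-2)}{k-1}\frac{f}{2-f}\log_{k-1}\log M$. In the same traffic, each user's initial route still has asymptotically optimal time-averaged cost.

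## I. Introduction

Route guidance relieves congestion only as far as drivers follow it. Coordinated routes can be computed by message passing [2], but drivers who see the resulting traffic may find routes that suit them better. Po, Yeung and Saad [1] studied this conflict on networks with a common destination. They treated one round of selfish re-routing by the cavity method and repeated rounds by simulation. When a small fraction of users re-routed in each round, they observed convergence to nearly optimal Nash equilibria. For larger fractions they observed costly oscillations. This leaves two questions. How small must the fraction be as the system grows? What does the system cost when it does not settle?

Equilibrium theory does not answer them. Pure equilibria exist [3], and with many small users their inefficiency approaches that of the continuum model [4, 5], but the dynamics need not find them quickly. Herding on outdated information is well known in load balancing [6] and routing [7, 8], and suitably damped protocols avoid it [7, 9, 10]. Exponentially long best-response sequences occur on specially constructed networks [11]. Learning dynamics can also have a time-averaged cost exceeding the optimum by a constant factor that depends on the cost function [12]. To our knowledge, neither the convergence threshold nor the long-run cost has been determined for simultaneous best responses on a random network.

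Here we answer both questions on random $k$-regular graphs, for quadratic cost and $M=\lfloor N^\beta\rfloor$ users with $\beta<1/6$. Users may take any route and re-route with probability $f$, bounded away from 1. They start from shortest paths or from a slightly disturbed optimum. The results are summarized below, where the cost refers to rounds $\log^4M\le t\le\exp(\log^{10}M)$.

| Re-routing probability | Nash equilibrium | Cost divided by the optimum |
|---|---|---|
| $f\le c/(M\log M)$ | reached after polynomially many revisions | $1+o(1)$ |
| $(\log^5M)/M\le f\ll1/\log\log M$ | not reached for $\exp((fM)^c)$ rounds | $1+o(1)$ |
| $f\gg1/\log\log M$ | not reached for $\exp(M^c)$ rounds | of order $f\log\log M$ |

In the last regime we obtain the leading constant, apart from explicitly described resonant values of $(M,f)$. The mechanism is a cyclic order of visits resembling the rotor-router walk on a tree [13]. A related appearance of the van der Corput sequence in greedy energy minimization was found by Pausinger [14]. Our density $M/N$ tends to zero, so the theorems do not cover the finite densities simulated in [1].

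Section II defines the model. Section III reduces it to a process on a tree and analyzes that process. Section IV states and proves the three theorems, and Sec. V concludes.

## II. Model

Fix $k\ge3$, $0<\beta<1/6$ and $0<f_0<1$. Let $G$ be a uniformly random $k$-regular graph on $N$ nodes, one of which is the destination $\mathcal D$. The $M=\lfloor N^\beta\rfloor$ users have independent uniform origins. A *route* is a self-avoiding path from a user's origin to $\mathcal D$, and $\sigma_\nu$ denotes the current route of user $\nu$.

Let $I_e$ count the routes that use link $e$ in either direction. A superscript $\setminus\nu$ means that user $\nu$ is omitted. The social cost, and the individual cost of a route $Q$, are those of [1] with $\gamma=2$:
$$\mathcal H=\frac1M\sum_eI_e^2,\qquad \mathcal C_\nu(Q)=\sum_{e\in Q}\bigl(1+I_e^{\setminus\nu}\bigr).\tag{1}$$
Thus $\mathcal H$ is the average of the costs $\mathcal C_\nu(\sigma_\nu)$. Its minimum is denoted by $\mathcal H^*$.

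Round $s$ leads from time $s-1$ to time $s$. First, each user determines a *target*, which is a route minimizing $\mathcal C_\nu$. The current route is retained if it is a minimizer. Other ties may be broken by any rule that depends only on the past. Then each user is *selected* independently with probability $f=f(N)\in(0,f_0]$, and all selected users adopt their targets. The absorbing states are the Nash equilibria. As in [1], we measure performance by
$$\psi_t=\mathcal H_t/\mathcal H^*-1 .$$

We write $b=k-1$, $q=1-f$, $\lambda=fM$, $n=\log_bN$, $m=\log_bM$, and
$$A_0=\lceil2\log_b\log N\rceil,\quad A_1=\lceil2\log_b\log\log N\rceil,\quad L=\lceil n+2m+A_0+3\rceil,\quad J_0=\lceil m/20\rceil .$$
A route is *short* if it has at most $L=O(\log M)$ links. A configuration is short if all its routes are. We consider two initial configurations.

- **(S) Shortest paths.** Each user independently takes a uniformly random shortest route.
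- **(O) Disturbed optimum.** Take any social optimum, or any short Nash equilibrium, and any path of $J_0$ links ending at $\mathcal D$. Move $6L$ of the users who finish along this path to short routes that enter $\mathcal D$ by another link.

Lemmas 1 and 4 show that (O) is well defined. The abbreviation w.h.p. means with probability tending to 1 as $N\to\infty$. Constants $c,C>0$ depend only on $k,\beta,f_0$, and $N$ is assumed large.

## III. Analytical Solution

### A. Reduction to a tree

*Nodes* and *links* belong to $G$. *Vertices* belong to the tree $\mathbb T$ of non-backtracking walks starting at $\mathcal D$. Its root has $k$ children and every other vertex has $b$. There are $p_j=kb^{j-1}$ vertices $v$ of depth $|v|=j\ge1$. Put $p_0=1$ and
$$R=\sum_{j\ge1}\frac1{p_j}=\frac{k-1}{k(k-2)} .$$
A route read backwards is a path from the root of $\mathbb T$, and we say that it passes through the vertices of that path.

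**Lemma 1.** *W.h.p. the following hold.*

- **(G1)** *The origins and $\mathcal D$ are at mutual distance greater than $L/2$.*
- **(G2)** *Two short routes of different users share no link outside their common final segment.*
- **(G3)** *For every vertex $u$ with $|u|\le2m+3$, every user has a route through $u$ of length at most $n+|u|+A_0$.*
- **(G4)** *All but $M/\log^2N$ users have, for every $u$ with $|u|\le(\log\log N)^{3/2}$, a route through $u$ of length at most $n+|u|+A_1$.*
- **(G5)** *Every ball of radius $\rho$ contains at most $C(Mb^{\rho-n}+\log N)$ origins.*

*Proof.* A ball of radius $\rho$ has $O(b^\rho)$ nodes. Hence (G1) fails with probability $O(M^2b^{L/2}/N)=M^3N^{-1/2+o(1)}=o(1)$. Chernoff's bound and a union bound over balls give (G5).

For the rest, fix distinct origins and use the configuration model, which is simple with probability bounded away from zero.

If two short routes violate (G2), their union contains a cycle. Mark the two origins and $\mathcal D$. Take a spanning tree of the union together with one more link, and repeatedly delete unmarked leaves. The result has $h\le2L$ nodes, $h$ links and one of $L^{O(1)}$ marked shapes. The expected number of copies of each shape is
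$$O\bigl(N^{h-3}(kb)^h(kN)^{-h}\bigr)=O(b^{2L}N^{-3}).$$
Summing over shapes and pairs of users gives $M^6N^{-1+o(1)}=o(1)$.

For (G3) and (G4) we use the usual two-sided exploration [15]. Fix an origin, a walk $u$ specified by its choices of half-edges, and $A\in\{A_0,A_1\}$. Expose the walk. Then run breadth-first searches from its end and from the origin, alternating generations, to depth $\rho=\lfloor(n+A-1)/2\rfloor$. Call a pairing a collision if it hits a node already seen, and discard it.

The walk and the first $n/6$ generations contain a collision with probability $O(N^{-2/3})$. Only $O(\sqrt N\log N)$ nodes are seen in total, so there are more than $\log^3N$ collisions with probability $o(1/N)$. Each collision after generation $n/6$ destroys a fraction $O(N^{-1/6})$ of the final half-edges. Outside these exceptional events, both searches therefore end with at least $b^\rho$ free half-edges.

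The probability that no link joins these two sets is at most $\exp(-cb^{2\rho}/N)$. Such a link completes a route through $u$ of length at most $n+|u|+A$. The total failure probability is thus at most $\exp(-cb^A)+O(N^{-2/3})$. A union bound over $O(M^3)$ choices gives (G3). For $A=A_1$, the expected fraction of users failing for some $u$ in (G4) is $o(\log^{-2}N)$, and Markov's inequality applies. ∎

From now on we assume (G1)–(G5).

Let $x_v$ be the *load* of $v$, the number of routes passing through it. For a path $r=(r_0,r_1,\dots)$ from the root, put $W(r)=\sum_{j\ge1}x_{r_j}$. We write $W(u)$ for the path ending at $u$. An infinite path from the root is a *ray*. Taking minima over rays, define
$$U=\min_rW(r),\qquad U_v=\min_{r\ni v}W(r),\qquad V_v=\min_{r\ni v}\sum_{j\ge|v|}x_{r_j}.$$
Averaging over a uniformly random ray gives
$$U\le RM,\qquad x_v\le V_v\le\tfrac b{b-1}x_v\le2x_v\quad(|v|\ge1).\tag{2}$$

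Put $\Delta=2L$. Call $v$ *open* if $U_v\le U+\Delta$, and *closed* otherwise. Ancestors of open vertices are open, and every open vertex has an open child. If $a$ is open and $a'$ is a sibling of $a$, then
$$x_a\le V_a\le V_{a'}+\Delta\le2x_{a'}+\Delta.\tag{3}$$

**Lemma 2.** *Consider the loads of any set of routes. Let $j,z\ge1$, and let $r$ be a path from the root with at least $j+2\log_bz+4$ steps and $x_{r_j}\le z$. Then some vertex $u$ satisfies*
$$x_u=0,\qquad |u|\le j+2\log_bz+2,\qquad W(u)\le W(r).$$

*Proof.* Let $h\ge0$ be minimal such that $i=j+2h$ satisfies $x_{r_{i+2}}\ge x_{r_i}/b$. Then $x_{r_i}\le zb^{-h}$ and $h\le\log_bz+1$. If $x_{r_i}=0$, take $u=r_i$.

Otherwise continue from $r_i$ through least-loaded children. An empty vertex $u$ is reached within $\log_bz-h+1$ steps. The loads met on these steps sum to at most
$$x_{r_i}/(b-1)\le2x_{r_i}/b\le x_{r_{i+1}}+x_{r_{i+2}}.\qquad∎$$

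**Lemma 3.** *In a short configuration, $M\mathcal H=\sum_{|v|\ge1}x_v^2$. The target $Q$ of each user $\nu$ is then short and minimizes $|Q|+W^{\setminus\nu}(Q)$. It satisfies $W(Q)\le U+\Delta$ and passes only through open vertices. Every social optimum is short, and its routes have these last two properties.*

*Proof.* Counting only common final segments gives, in any configuration,
$$\mathcal C_\nu(Q)\ge|Q|+W^{\setminus\nu}(Q),\qquad M\mathcal H\ge\sum_{|v|\ge1}x_v^2.\tag{4}$$
By (G2), equality holds when all routes involved are short.

Let $Q$ minimize $|Q|+\eta W^{\setminus\nu}(Q)$, where $\eta\in\{1,2\}$. Let $r$ be a ray or a route. By (G1), Lemma 2 applies to $r$ and the loads $x^{\setminus\nu}$, with $j=1$ and $z=M$. Together with (G3), it provides a short route $Q'$ of user $\nu$ with $W^{\setminus\nu}(Q')\le W^{\setminus\nu}(r)$.

Taking $r=Q$ shows that $|Q|\le L$. Taking a ray that attains $U$ shows that $W^{\setminus\nu}(Q)\le U+L$. Hence $W(Q)\le U+\Delta$.

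The case $\eta=1$ says that the first lower bound in (4) is minimized only by short routes, for which it is exact. Its minimizers are therefore the minimizers of $\mathcal C_\nu$. In a configuration minimizing $\sum x_v^2$, each route is a minimizer for $\eta=2$. The same reasoning identifies these configurations with the social optima.

Finally, (G1) prevents a short route from passing through another origin. So $Q$ extends to a ray with the same value of $W$, and all its vertices are open. ∎

In particular, a short configuration remains short forever.

### B. Optimized and uncoordinated configurations

Call a configuration *even* if $|x_v-M/p_{|v|}|\le M^{2/3}$ for all $v$.

**Lemma 4.** *Every social optimum and every short Nash equilibrium satisfies*
$$\mathcal H=RM+O(\log M),\qquad x_v=M/p_{|v|}+O\bigl(\sqrt{M\log M}\bigr)\quad\text{for all }v.$$
*All its vertices of depth at most $J_0$ are open.*

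*Proof.* By Lemma 3 and (2),
$$\sum_{|v|\ge1}x_v^2=\sum_\nu W(\sigma_\nu)\le RM^2+M\Delta .$$
At each depth $j\le\lceil m\rceil$ the loads sum to $M$, so
$$\sum_{|v|=j}x_v^2=M^2/p_j+\sum_{|v|=j}(x_v-M/p_j)^2.$$
The first terms add up to $RM^2-O(M)$. This proves both estimates, since deeper loads are bounded by those of their ancestors. Every vertex of depth at most $J_0$ therefore carries a route, and is open by Lemma 3. ∎

We will break ties using two elementary facts. Let $a\ne a'$ have equal depth.

- **(M1)** If a user passing through $a$ is given a route avoiding $a$, then $U_a-U_{a'}$ decreases by at least 1.
- **(M2)** Suppose a user moves between two distinct vertices of this depth. If the tree path joining them shares no edge with the path joining $a$ and $a'$, then $U_a-U_{a'}$ is unchanged.

To see this, write $U_a-U_{a'}=\Sigma_a-\Sigma_{a'}$. Here $\Sigma_a$ is $V_a$ plus the loads strictly between $a$ and its last common ancestor with $a'$. The move in (M1) lowers $V_a$ by at least 1, raises no other term of $\Sigma_a$, and lowers no term of $\Sigma_{a'}$. The move in (M2) changes none of the loads involved.

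**Lemma 5** (Erdős's antichain argument [16]). *Let $F$ be an integer-valued function of $\ell$ independent Bernoulli$(\pi)$ variables. Suppose it is strictly increasing in each of them, or strictly decreasing in each. Then*
$$\Pr(|F|\le\Delta)\le C\Delta/\sqrt{\ell\pi(1-\pi)}.$$

*Proof.* Each level set of $F$ is an antichain. By the LYM inequality, its probability is at most the largest atom of $\mathrm{Bin}(\ell,\pi)$. ∎

Call a configuration *primed* if it is short, even, and has exactly one open vertex at depth $J_0$.

**Lemma 6.** *Configuration (O) is primed, and (S) is primed w.h.p.*

*Proof.* In (O), let $a$ be the chosen vertex of depth $J_0$. Before the diversion, $|U_a-U_{a'}|\le\Delta$ for every other $a'$ of this depth. Afterwards, (M1) gives $U_{a'}\ge U_a+2\Delta$. Evenness follows from Lemma 4.

Configuration (S) is short by (G3). Given $G$, let $\pi_v$ be the probability that a random shortest route from a uniform origin passes through $v$. Put $h=\lfloor n/4\rfloor$ and expose $h$ generations from $\mathcal D$. W.h.p. they form a tree. The remaining pairing is invariant under permutations of its leaves, so $(\pi_v)_{|v|=h}$ is exchangeable.

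W.h.p. the diameter of $G$ is at most $n+\log_b\log N+O(1)$ [15]. Counting the nodes within distance $n+A_0-h$ of a leaf then gives $\pi_v\le CN^{-1/4}\log^2N$ at depth $h$. These probabilities sum to $1-O(N^{-3/4})$. Condition on their multiset and apply Hoeffding's inequality for sampling without replacement [17]. W.h.p.,
$$|\pi_v-1/p_{|v|}|\le N^{-1/9}\le M^{-2/3}\qquad(|v|\le h).$$
Given $G$, the load $x_v$ has law $\mathrm{Bin}(M,\pi_v)$. Hoeffding's inequality, applied at depths up to $\lceil m\rceil$, shows that (S) is even w.h.p.

Now fix $a\ne a'$ of depth $J_0$. Condition on the set of users passing through one of them, and on all other routes. For each user in this set, draw in advance an origin and route conditioned to pass through $a$, and another conditioned to pass through $a'$. The choices between the two are independent Bernoulli variables with parameter $\frac12+o(1)$. By (M1) and Lemma 5,
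$$\Pr(|U_a-U_{a'}|\le\Delta)\le C\Delta\sqrt{p_{J_0}/M}.$$
Summing over the $O(M^{1/10})$ pairs gives $o(1)$. ∎

### C. Analysis of repeated selfish re-routing

In this subsection the network and the initial configuration are fixed. Probabilities refer to the selections. Put $\kappa=1/(20b^2)$.

#### 1. Nearly sequential re-routing

The first estimate is a standard use of Rosenthal's potential [3].

**Proposition 7.** *Start from a short configuration. If $\lambda\le1/(2L)$, the expected number of rounds until a Nash equilibrium is at most $2LM^2/f$. For every $f$,*
$$\mathbb E\psi_t\le q^t\psi_0+C(f+1/M)\log M .$$

*Proof.* Let $\Phi=\frac12\sum_eI_e(I_e+1)$, so that $0\le\Phi\le LM^2$. A user moving alone lowers $\Phi$ by exactly the amount that user saves. Since $\Phi$ is quadratic, simultaneous moves add one cross term for each pair of movers, and each cross term is at most $2L$. Suppose $u$ users can improve, with total saving $g\ge u$. Then, given the current state,
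$$\mathbb E(\Phi_{t+1}-\Phi_t)\le-fg+f^2u^2L.\tag{5}$$
For $\lambda\le1/(2L)$ this is at most $-f/2$ until $u=0$. Optional stopping proves the first claim.

Let $I^*$ be an optimal flow and $X=\Phi-\frac12\|I^*\|^2$. Comparing each user's route with the optimal one gives
$$g\ge\|I\|^2-\sum_eI_e^*(I_e+1)\ge X-2ML.$$
Iterating (5) yields $\mathbb EX_t\le q^tX_0+2ML+fM^2L$. The second claim follows because $0\le X-\frac M2(\mathcal H-\mathcal H^*)\le ML/2$. ∎

#### 2. Re-routing by a small fraction of users

An equilibrium requires many vertices to be open at once. We show that the selection noise destroys such ties faster than it creates them.

**Proposition 8.** *Let $\log^5M\le\lambda\le M^{1-\kappa}$, and start from a primed configuration. W.h.p., at every time $t\le t_1=\exp(\lambda^{\kappa/8})$, some vertex of depth at most $J_0$ is closed.*

*Proof.* Choose $j$ maximal with $D=(2k)^j\le\lambda^{\kappa/2}$. Call the $K=p_j$ vertices of depth $j$ *gates*. Then $j\le J_0$ and $c\lambda^{\kappa/6}\le K\le D$.

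*Step 1: all gates remain loaded.* By Hoeffding's inequality, w.h.p. no round up to $t_1$ selects more than $2M^{1-\kappa}$ users. Also w.h.p., the following holds for all $s\le t\le t_1$ and $|v|\le j$. Among the users passing through $v$ at time $s$, the number not selected in rounds $s+1,\dots,t$ is within $M^{2/3}$ of $q^{t-s}x_v(s)$.

Let $a,a'$ be siblings of depth at most $j$. Let $s$ be the last time before $t$ at which $a$ was open, or $s=0$ if there is none. By (3) or evenness, $x_a(s)\le2x_{a'}(s)+2M^{2/3}$. No user selected after round $s+1$ passes through $a$ at time $t$. Therefore
$$x_a(t)\le q^{t-s}x_a(s)+M^{2/3}+2M^{1-\kappa}\le2x_{a'}(t)+3M^{1-\kappa}.$$
Every child of a vertex $v$ with $|v|<j$ thus has load at least $x_v/(2k)-\frac32M^{1-\kappa}$. Iterating, every gate has load at least $M/(2D)$.

*Step 2: new ties are unlikely.* Let $S_t$ count the open gates. Condition on the past up to a time $t$, including the next targets. Suppose that $S_t<K$ and that all gates have load at least $M/(2D)$.

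A *stream* is the set of users with a given current gate and a given, different target gate, provided it has at least $M/(2D^2)$ members. Call a gate *active* if it is an end of a stream, and assign one such stream to it. Every closed gate sends a stream to an open gate. Hence at most $S_t-1$ gates are inactive.

Suppose that $S_{t+1}\ge\max(S_t-1,1)+z$, with $z\ge1$. Then we can choose $z+1$ gates that are open at time $t+1$, at most one of them inactive. Pair $2\lceil z/2\rceil$ of them so that the total length of the connecting tree paths is minimal. These paths are edge-disjoint, since two paths sharing an edge could be re-paired more cheaply.

Give each pair the stream assigned to one of its active members. The tree path of a stream has at most $2j$ edges, so it shares edges with the paths of at most $2j$ pairs, including its own. By Turán's bound, there are $w=\lceil z/(8j)\rceil$ pairs such that no stream among them shares an edge with another pair's path. These $w$ streams are distinct, so they consist of disjoint sets of users.

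There are at most $K^{2w}$ such families of pairs. Fix one, and condition on the selections outside its streams. By (M2), the difference $U_a-U_{a'}$ of each pair at time $t+1$ depends only on the selections in its own stream. By (M1), it is strictly monotone in them. Both gates can be open only if $|U_a-U_{a'}|\le\Delta$. By Lemma 5, this has probability at most $C\Delta D/\sqrt\lambda$, independently for the $w$ pairs. Thus
$$\Pr\bigl(S_{t+1}\ge\max(S_t-1,1)+z\bigr)\le\varepsilon^{\lceil z/(8j)\rceil},\qquad \varepsilon=\frac{CK^2\Delta D}{\sqrt\lambda}\le\lambda^{-1/4}.\tag{6}$$

*Step 3: drift.* Put $Y_t=2^{S_t/(8j)}$. By (6),
$$\mathbb EY_{t+1}\le(1+2\varepsilon)\,2^{\max(S_t-1,1)/(8j)} .$$
Since $j=O(\log\lambda)$, this is at most $Y_t$ when $S_t\ge2$, and at most $Y_t+1$ when $S_t=1$. Stop when $S_t=K$ or some gate has load below $M/(2D)$. As $S_0=1$, the stopped process reaches $K$ by time $t_1$ with probability at most $(t_1+2)2^{-K/(8j)}=o(1)$. Together with Step 1, this proves the proposition. ∎

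#### 3. Re-routing by a large fraction of users

Now let $M^{-\kappa}\le f\le f_0$. Let $T$ be the largest integer with $fMq^T\ge\log^{20}M$. This is roughly the number of rounds for which one round leaves a trace in the traffic. Let $J$ be maximal with $p_J\le T$, and put $p=p_J$. Then
$$T\asymp\frac{\log M}f,\qquad T\le M^{2\kappa},\qquad M^{-1}\le q^T\le M^{-1/2},\qquad J+1\le J_0.\tag{7}$$
At time $t$, a user has *age* $\tau$ if last selected in round $t+1-\tau$, and is *unmoved* if never selected. These events have probabilities $fq^{\tau-1}$ and $q^t$.

**Proposition 9 (odometer).** *Start from a primed configuration. W.h.p., at the beginning of each round $s\le\exp(M^\kappa)$, exactly one vertex of each depth $j\le J$ is open. Call it the vertex visited in round $s$. The vertices of depth $j$ visited in any $p_j$ consecutive rounds are distinct, so the visits have period $p_j$.*

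*Proof.* We use two events that depend only on the selections.

(E1) At every time $t\le\exp(M^\kappa)$, each of the following counts $X$ satisfies $|X-\mathbb EX|\le M^{-3\kappa}\mathbb EX+M^{5\kappa}$:

- the number of users whose age lies in a given residue class modulo $p_j$, for $j\le J$;
- the number of unmoved users passing through a given vertex.

These counts are binomial, so each bound fails with probability at most $2\exp(-cM^{2\kappa})$. Only $ML$ vertices can carry unmoved users. Hence (E1) holds w.h.p.

(E2) For $1\le t\le(1-1/b)T$ and siblings $a,a'$ of depth at most $J$, the values $V_a,V_{a'}$ computed from the unmoved users alone differ by more than $\Delta$.

Initially $a$ carries at least $M/(2p)$ users. Moreover, $Mq^t\ge M^{1/b}$ and $1-q^t\ge f$. By Lemma 5 and a union bound, (E2) fails with probability at most $CT^2\Delta\sqrt{T/(fM^{1/b})}=o(1)$.

On these events we argue by induction. The first round is covered by the primed start. Suppose the claim holds for rounds $1,\dots,t$. Call a vertex of depth $j\le J$ *due* if it was not visited in the last $p_j-1$ rounds. The root is always due. It suffices to show that an open due vertex of depth $j-1<J$ has exactly one open child, and that this child is due.

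Any due vertex of depth $j-1$ was visited exactly in those rounds $t+1-ip_{j-1}$, $i\ge1$, that are positive. Fewer than $p_j/p_{j-1}$ of these lie in the last $p_j-1$ rounds, so it has a due child. If it has several, then $t<p_j-p_{j-1}\le(1-1/b)T$, and none of them has ever been visited. By (E2), at most one of them is open.

It remains to prove $V_{a'}>V_a+\Delta$ for a due child $a$ and a child $a'$ that is not due. The moved users passing through a vertex of depth $i\le J$ form one residue class of ages modulo $p_i$, possibly empty. The class of $\tau\in\{1,\dots,p_i\}$ has mean size
$$h_i(\tau)=fM\sum_{\ell\ge0:\ \tau+\ell p_i\le t}q^{\tau+\ell p_i-1}.\tag{8}$$
This is nonincreasing in $\tau$. A due vertex corresponds to the minimum, $h_i(p_i)$.

The class of $a'$ has $\tau\le\min(t,p_j-p_{j-1})$. Put $Y=Mq^{\tau-1}$, so that $Y\ge M^{1/b}$ by (7). The quantities $h_j(\tau)$, $Mq^t$, and $h_i(p_i)$ for $i\ge j$ are all at most $Y$. Set
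$$\Sigma=\sum_{j<i\le J}h_i(p_i)+Mq^t\sum_{i\ge j}\frac1{p_i},\qquad \mathcal E=CL\bigl(M^{-3\kappa}Y+M^{5\kappa}\bigr).$$
Evenness and (E1), applied along any ray through $a'$, give
$$V_{a'}\ge h_j(\tau)+\Sigma-\mathcal E .$$
Starting from $a$, follow due vertices to depth $J$ and apply (2) there. This gives
$$V_a\le h_j(p_j)+h_J(p)+\Sigma+\mathcal E .$$

Now $h_j(p_j)\le qh_j(\tau)$ and $h_j(\tau)\ge fY$, so $h_j(\tau)-h_j(p_j)\ge f^2Y$. Also $p-\tau\ge p_{J-1}>T/b^2$, so $h_J(p)\le Yq^{T/b^2}\le YM^{-10\kappa}$. Therefore
$$V_{a'}-V_a\ge Y\bigl(M^{-2\kappa}-M^{-10\kappa}\bigr)-2\mathcal E>\Delta,$$
where we used $7\kappa<1/b$. ∎

#### 4. Effect of distance from the destination

The users selected in one round thus form a herd that shares its last $J$ links. We now show that it disperses soon beyond this depth.

Let $d=\lfloor T/p\rfloor$, so that $1\le d\le b-1$. Let $Z_s$ count the users who, at time $s-1$, are unmoved or have age in $\{(d+1)p,(d+2)p,\dots\}$. Let $y_s(u)$ count the targets in round $s$ that pass through $u$.

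**Proposition 10.** *Let $\log^{-2}M\le f\le f_0$, and start from a primed configuration. W.h.p., for all $3T\le s\le\exp(\log^{10}M)$ and all rays $r$,*
$$\sum_{j>J}y_s(r_j)\le MB_s,\qquad B_s=C\min\{A_1+Z_s,\ \log\log M\}.\tag{9}$$

*Proof.* Here $T=O(\log^3M)$. Event (E2) extends to depth $J+1$ and all $1\le t\le T$, because its failure probability is then at most $CT^2\Delta\sqrt{T/\log^{20}M}=o(1)$.

Consider the successive visits to a vertex $v$ of depth $J$. For each visit, choose a *principal* child of $v$ through which at least $M/b$ targets pass. Call a child *clear* at a visit if, at the beginning of that round, it carries no user of age $p,2p,\dots,dp$.

We first prove that w.h.p. the following holds at all visits up to round $\exp(\log^{10}M)$.

(∗) *If some child is clear, the principal children of the preceding $d$ visits are closed.*

Consider a visit beginning at time $t$ and the $i$-th preceding visit, where $i\le d$ and $ip\le t$. Put $\Lambda=fMq^{ip-1}\ge\log^{20}M$. The users remaining in that visit's principal child have a conditionally binomial count with mean at least $\Lambda/b$.

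The load of a clear child is at most the number of its unmoved users plus the number of all users with age in $\{(d+1)p,(d+2)p,\dots\}$. This sum has mean at most
$$2Mq^t/p+2q^p\Lambda\le2\Lambda/(fp)+2q^p\Lambda=o(\Lambda).$$
Except with probability $Ce^{-c\Lambda}$, the principal child therefore has load at least $\Lambda/(2b)$, and every clear child has load at most $\Lambda/(10b)$. Now (3) and a union bound over rounds and vertices prove (∗).

Next we show that every visit finds a clear child. The first $d$ visits begin before time $T$, and each has exactly one open child. Indeed, by induction fewer than $b$ children have been entered, and the others are clear. The entered children are closed by (∗). Among the others, only one is open, by the extended (E2), or by the primed start if $t=0$. Since $d<b$, visit $d+1$ also finds a clear child.

Suppose that visits $1,\dots,i$ find clear children, where $i\ge d+1$. By (∗), the principal child of visit $i-d$ is closed at visits $i-d+1,\dots,i$. It is therefore clear at visit $i+1$. This completes the induction.

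For $s\ge3T$, (7) gives
$$\mathbb EZ_s\le C(\zeta+1),\qquad \zeta=fMq^{(d+1)p}<\log^{20}M.\tag{10}$$
By Chernoff's bound, w.h.p. $Z_s\le\log^{21}M$ for all $s$ under consideration.

In round $s$, the visited vertex $v$ has a clear child, whose load is at most $Z_s$. Following least-loaded children from it leads to an empty vertex $u$ with $|u|\le J+1+Z_s$ and $|u|=O(\log\log M)$. The loads met below $v$ sum to at most $2Z_s$. Every target $Q$ passes through $v$. By Lemma 3, the users covered by (G4) therefore have
$$|Q|\le n+J+1+A_1+3Z_s .$$
Moreover, (3) bounds the load of $Q$ at depth $J+1$ by $2Z_s+\Delta$. Lemma 2 and (G3) then give $|Q|\le n+J+C\log\log M$.

Thus all but $M/\log^2N$ targets have length at most $n+J+B$, where $B=C\min\{A_1+Z_s,\log\log M\}$. If such a target passes through $r_j$, its origin is within distance $n+J+B-j$ of the corresponding node. By (G5),
$$y_s(r_j)\le\min\bigl\{M,\ CMb^{J+B-j}\bigr\}+2M/\log^2N .$$
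Summing over $J<j\le L$ proves (9). ∎

## IV. Results

The theorems concern the model of Sec. II: quadratic cost, fixed $k\ge3$, $M=\lfloor N^\beta\rfloor$ with $0<\beta<1/6$, and $f\le f_0<1$. The initial configuration is (S) or (O). Expectations are over the selections, and statements about them hold w.h.p. over the network and the initial configuration.

### A. Multiple rounds of re-routing and Nash equilibrium

**Theorem 1.** *W.h.p. every Nash equilibrium that the process can reach has $\psi=O(\log M/M)$. Moreover:*

*(a) If $fM\le1/(2L)$, an equilibrium is reached within $O(M^2\log M/f)$ rounds, and $O(M^3\log M)$ selections, in expectation.*

*(b) If $fM\ge\log^5M$, w.h.p. no equilibrium is reached during the first $\exp\bigl((fM)^{\kappa/8}\bigr)$ rounds, where $\kappa=1/(20(k-1)^2)$.*

*Proof.* All reachable configurations are short by Lemmas 3 and 6, so Lemma 4 gives the first assertion. Part (a) follows from Proposition 7 and Wald's identity.

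By Lemma 4, a reachable equilibrium has no closed vertex of depth at most $J_0$. Proposition 8 excludes this when $f\le M^{-\kappa}$, and Proposition 9 excludes it when $f\ge M^{-\kappa}$. ∎

The bound in (b) is superpolynomial in $M$ once $fM$ exceeds a sufficiently large power of $\log M$. The convergence threshold therefore lies at $f=1/M$, up to powers of $\log M$. For start (O), the theorem also shows that diverting $O(\log M)$ users can destabilize a coordinated system for this length of time.

### B. The long-run social cost

Put
$$\Psi=\frac{k(k-2)}{k-1}\,\frac f{2-f}\,\log_{k-1}\log M,\qquad \mathcal T=\bigl[\log^4M,\ \exp(\log^{10}M)\bigr].$$
Let $\bar\psi$ be the average of $\psi_t$ over a deterministic window of consecutive times in $\mathcal T$. The window may consist of a single time.

Call $(M,f)$ *resonant* if $1<fMq^{ip_j}<\log^{20}M$ for some $j\ge1$ and $1\le i\le b$. In that case a herd may return just as an earlier one is dying out. For fixed $f$ and $M\le X$, resonance confines $\log M$ to $O(\log\log X)$ intervals of length $O(\log\log X)$. The resonant values of $M$ therefore have logarithmic density zero.

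**Theorem 2.**

*(a) If $f\le\log^{-2}M$, then $\sup_t\mathbb E\psi_t\to0$.*

*(b) If $f\ge\log^{-2}M$, then w.h.p. $(1-o(1))\Psi\le\psi_t\le C\Psi$ simultaneously for all $t\in\mathcal T$.*

*(c) If $f\ge\log^{-2}M$ and $(M,f)$ is not resonant, then $\bar\psi/\Psi\to1$ in probability.*

*Consequently, with no assumption on resonance, $\bar\psi\to0$ in probability if and only if $f\log\log M\to0$. Likewise, $\bar\psi\to\infty$ in probability if and only if $f\log\log M\to\infty$.*

*Proof.* A short even configuration has $\mathcal H\le RM+LM^{2/3}$. Hence $\psi_0=o(1)$ by Lemma 4, and Proposition 7 gives (a).

For (b) and (c), note that $t\ge4T$ throughout $\mathcal T$. We split $M\mathcal H_t=\sum x_v^2$ at depth $J$.

*Depths up to $J$.* By Proposition 9, (E1) and (8), the loads at depth $j\le J$ are, in some order,
$$\frac{fMq^{\tau-1}}{1-q^{p_j}}+O(M^{1-\kappa}),\qquad\tau=1,\dots,p_j.\tag{11}$$
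Write $q=e^{-\theta}$, so that $\theta\asymp f$. The squares of these loads sum to $M^2g_j+O(M^{2-\kappa})$, where
$$g_j=\frac{1-q}{1+q}\cdot\frac{1+q^{p_j}}{1-q^{p_j}}=\tanh\frac\theta2\,\coth\frac{p_j\theta}2 .$$

If $p_j\theta\le1$, then $g_j=1/p_j+O(p_j\theta^2)$, and these errors sum to $O(f)$. If $p_j\theta>1$, then $g_j=\frac f{2-f}\bigl(1+O(e^{-p_j\theta})\bigr)$. The numbers $1/p_j$ with $p_j\theta>1$ sum to $O(f)$. The number of such depths $j\le J$ is $\log_b(T\theta)+O(1)=\log_b\log M+O(1)$. Hence
$$\frac1{M^2}\sum_{1\le|v|\le J}x_v^2=R+\frac f{2-f}\bigl(\log_b\log M+O(1)\bigr).\tag{12}$$

*Depths beyond $J$.* For $|u|\ge J$, let $s\in(t-p,t]$ be the last round in which the depth-$J$ ancestor of $u$ was visited. Given the targets of that round, the users last selected then and passing through $u$ have count $\mathrm{Bin}(y_s(u),fq^{t-s})$. All other users passing through $u$ have gone unselected for at least $p$ rounds. The expected total number of such users is $Mq^p\le M^{1-1/(2b)}$. Hoeffding's inequality therefore gives, w.h.p. for all $t\in\mathcal T$ and all such $u$,
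$$x_u(t)=fq^{t-s}y_s(u)+O(M^{1-\kappa}).\tag{13}$$

In particular, the depth-$J$ vertex visited in round $s$ carries $fq^{t-s}M+O(M^{1-\kappa})$ users. By (9) and (13), the loads that each of them meets beyond depth $J$ sum to at most $fq^{t-s}MB_s+O(LM^{1-\kappa})$. Summing over users gives
$$0\le\frac1{M^2}\sum_{|u|>J}x_u^2\le\sum_{t-p<s\le t}f^2q^{2(t-s)}B_s+o(f).\tag{14}$$

The weights in (14) sum to at most $f/(2-f)$, and $B_s\le C\log\log M$. Since $\mathcal H^*=RM+O(\log M)$, equations (12) and (14) prove (b).

In the nonresonant case, $\zeta\le1$ in (10), so $\mathbb EB_s=O(A_1)=O(\log\log\log M)$. By Markov's inequality, the window average of the right side of (14) is w.h.p. $o(f\log\log M)$. This proves (c). ∎

For the degree $k=3$ used in [1], part (c) reads
$$\bar\psi\sim\frac{3f}{2(2-f)}\log_2\log M .$$
Neither $\beta$ nor the choice between (S) and (O) enters this formula.

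### C. Selfish and compliant route choices

Finally, we compare what users pay with what a fixed route would cost them in the same traffic.

**Theorem 3.** *Let $f\ge\log^{-2}M$. W.h.p., for every user $\nu$, every short route $Q$ of that user, and every window of at least $\log^4M$ consecutive times in $\mathcal T$, the time average of $\mathcal C_\nu(Q)$ is $(1+o(1))\mathcal H^*$. In particular, this holds for the user's initial route.*

*Proof.* By (G2), $\mathcal C_\nu(Q)=W(Q)+O(L)$. Consider $p$ consecutive times. For the vertex of $Q$ at depth $j\le J$, the index $\tau$ in (11) takes each of its values equally often. Its average load is therefore $M/p_j+O(M^{1-\kappa})$. These depths contribute $(1+o(1))RM$.

Beyond depth $J$, the difference $t-s$ in (13) takes each value in $\{0,\dots,p-1\}$ once. By (9), these depths contribute on average
$$O(M\log\log M/p)+O(LM^{1-\kappa})=o(M).$$
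Since $p=o(\log^4M)$, dividing the window into blocks of length $p$ completes the proof. ∎

For fixed $f$, the average user thus pays a factor of order $\log\log M$ more than the initial route would have cost, although every revision was an exact best response.

## V. Conclusion

We analyzed repeated selfish re-routing with quadratic cost on random regular networks carrying $N^\beta$ users, $\beta<1/6$, from shortest paths or a disturbed optimum. Convergence and efficiency, which occur together in the simulations of [1], separate in this limit. Fast convergence tolerates only polylogarithmically many simultaneous revisions, whereas near-optimal cost tolerates any fraction $o(1/\log\log M)$.

The iterated logarithm has a simple origin. For fixed $f$, a herd leaves a trace for about $\log M$ rounds. The next herd stays together until the tree has branched often enough to offer a road free of these traces, which takes about $\log_{k-1}\log M$ steps.

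The main remaining question is whether the same laws hold at finite density. There routes cross far from the destination, and property (G2) fails. Also open are the convergence time for $c/\log M<fM<\log^5M$ and the leading constant at resonance.
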